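\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{On vector bin packing with known delays:\\ beating the price of clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online bin packing with delays for items that are $d$-dimensional vectors. Items are released over time and may wait, a bin is closed as soon as it is created, and the cost is the number of bins plus the total delay cost. The algorithms of Azar et al.\ and of Epstein for $d=1$ work in phases, and they pay for the price of clustering, which is the loss caused by packing parts of an input separately. We ask whether this loss is inherent.

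In dimension $d$ the price of clustering is $\Theta(d)$, and so is the best competitive ratio if delays are only observed as they accumulate. If the (continuous, non-decreasing and unbounded) delay function of every item is known at its release, we prove that the best competitive ratio is $\Theta(\sqrt d)$. This holds for deterministic and for randomized algorithms, with no restriction on running time.

If the delay cost of every item is its waiting time, the improvement is exponential. We give a deterministic $O(\log d)$-competitive algorithm, which runs in polynomial time for every fixed $d$, and a lower bound of $\Omega(\log d/\log\log d)$ for all randomized algorithms. By a known hardness result, for large fixed $d$ the order $\log d$ is the best possible for deterministic polynomial time algorithms, unless P=NP.
\end{abstract}

\section{Introduction}
In vector bin packing, every item $i$ has a vector $v_i=(v_{i,1},\ldots,v_{i,d})\in[0,1]^d$ of demands for $d$ resources. For a set of items $X$ we write $v(X)=\sum_{i\in X}v_i$, with coordinates $v_k(X)$. The {\it load} of $X$ is $\|v(X)\|$, where $\|\cdot\|$ always denotes the maximum norm. A set is {\it feasible}, and can be packed into one bin, if its load is at most $1$.

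In {\it vector bin packing with delays}, finitely many items are released over time. At any moment, an algorithm may create bins from items that were released and are still unpacked, and nothing can be added to these bins later. An item $i$ that waits for $x$ time units has a delay of $f_i(x)$. As in \cite{Epstein}, we assume throughout that $f_i$ is continuous, non-decreasing and unbounded, and that $f_i(0)=0$. The cost of a solution is its number of bins plus the sum of all delays. An online algorithm is $R$-competitive if its (expected) cost on every input is at most $R\cdot OPT$, where $OPT$ denotes an optimal offline solution and also its cost. Delays are {\it known} if $f_i$ is revealed when $i$ is released, and {\it unknown} if the algorithm sees only the delay accumulated so far. They are {\it linear} if $f_i(x)=w_ix$ for a known {\it rate} $w_i>0$. The basic case is that of {\it unit rates}, where the delay of an item is its waiting time. With unit rates and zero vectors we obtain the TCP acknowledgement problem \cite{DGS}.

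The one-dimensional problem is due to Azar, Emek, van Stee and Vainstein \cite{AESV}. Their algorithm waits until the pending items have accumulated a fixed amount of delay, and then it packs all of them. This cuts the input into parts that are packed separately. To measure the resulting loss they used the {\it price of clustering}. This is the supremum, over inputs partitioned into clusters that require at least three bins each, of the sum of the optimal numbers of bins of the clusters divided by the optimal number of bins of the entire input. They bounded it by $1.951$ and obtained a competitive ratio of $3.951$. Epstein \cite{Epstein} placed the price of clustering between $1.93558$ and $1.93667$. She also showed that the algorithm with delay threshold $\rho$ has a competitive ratio of at most $\max\{1+\frac1\rho,1+\rho+\pi_\infty\}$, where $\pi_\infty\approx1.691$ is the price of clustering for very large clusters. For a suitable $\rho$ this is below $3.1551$.

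These results leave open whether the price of clustering is a cost of the online problem or only of the method. In one dimension all the quantities are small constants. With $d$ resources, the usual setting for packing jobs on servers, the question concerns orders of growth. Without delays, First-Fit has an asymptotic competitive ratio of $d+0.7$ \cite{GGJY}, and every online algorithm has ratio $\Omega(d/\log^2d)$ \cite{ACKS,BEL}. Offline, for fixed $d$, the best asymptotic approximation ratio in polynomial time has order $\log d$ unless P=NP \cite{CK,Sandeep}.

We are not aware of earlier work on vector bin packing with delays. Other one-dimensional variants, with deadlines \cite{CHHY} and with the maximum waiting time of every bin \cite{LRL}, were studied recently. There are general algorithms for set cover and network design with delays \cite{ACKT,AT,Tou23}, but their ratios grow with the number of elements or request types, which is not bounded here by any function of $d$.

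In this work we show that the answer depends on what is known about the delays. The price of clustering is $\Theta(d)$, and we prove the following bounds on the competitive ratio.
\begin{center}
\begin{tabular}{l|c|c}
Delays & Deterministic upper bound & Randomized lower bound\\ \hline
unknown & $O(d)$ & $\Omega(d)$\\
known & $O(\sqrt d)$ & $\Omega(\sqrt d)$\\
unit rates & $O(\log d)$ & $\Omega(\log d/\log\log d)$
\end{tabular}
\end{center}
The first line is simple, and the other two are the main results. The bound $\Omega(\sqrt d)$ holds already for linear delays with item specific rates. We make no claim on the running time of the $O(\sqrt d)$-competitive algorithm. The algorithm for unit rates runs in polynomial time for every fixed $d$, so its ratio has the same order as the best possible offline approximation ratio, unless P=NP. Without a restriction on running time, a factor of $\log\log d$ remains open in the last line. Our constants are large, and we do not improve the bounds for $d=1$.

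Both main upper bounds use one new scheduler for small items. It cannot pack all pending items whenever it acts, so it serves batches of different ages simultaneously, each on its own time scale. The number of scales is unbounded, and batches of different scales may pile up in one coordinate. We prevent this by testing every batch against a single linear inequality. The inequality is announced in advance, which allows the shorter scales to give way to more important items of the longer ones. The analysis of the load adapts the standard argument behind the John--Nirenberg inequality \cite{JN} and the dyadic Carleson embedding theorem. Our lower bounds follow the recursive scheme used for set cover with delay by Azar, Chiplunkar, Kutten and Touitou \cite{ACKT} and by Touitou \cite{Tou21}. The new point is a construction in which $H$ levels of recursion require only $2H^2$ coordinates.

We use the following notation. The {\it size} of item $i$ is $s_i=\|v_i\|$, and $s(X)=\sum_{i\in X}s_i$. We have $s(X)\leq d\|v(X)\|$, and Next-Fit applied to the sizes packs $X$ into at most $2s(X)+1$ bins. We write $OPT=B+D$, where $B$ is the number of bins of $OPT$ and $D$ is its total delay. Deleting items cannot increase $OPT$. The $k$th unit vector is $e_k$.

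\section{Price of clustering and unknown delays}

\begin{proposition}
The price of clustering in dimension $d$ is at least $d$ and at most $3d$.
\end{proposition}
\begin{proof}
If cluster $k$ consists of three copies of $e_k$, the clusters require $3d$ bins, while the entire input requires three. For the upper bound, a cluster that requires $m\geq3$ bins has total size at least $\frac{m-1}2\geq\frac m3$, and every bin holds a total size of at most $d$.
\end{proof}

The algorithm of \cite{AESV,Epstein} suffers this loss even for unit rates, for every threshold $\rho>0$. Indeed, release $M$ copies of $e_k$ at time $2k\rho/M$, for $k=1,\ldots,d$. The algorithm uses $dM$ bins, while waiting for the last release costs at most $M+2d^2\rho$, and $M$ can be arbitrarily large. For unknown delays, no algorithm is substantially better.

\begin{proposition}
For unknown delays, there is a deterministic $(2d+2)$-competitive algorithm, and every randomized algorithm has a competitive ratio of at least $\frac d4$.
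\end{proposition}
\begin{proof}
End a phase when the items released in it have a total delay of $1$, and pack them by Next-Fit. During every phase $OPT$ creates a bin or pays a delay of at least $1$, so there are at most $OPT$ phases. A phase with item set $X$ costs at most $2s(X)+2$, and the total size of the input is at most $dB$.

For the lower bound, round $k=1,\ldots,d$ is the time interval $[kd,(k+1)d)$. At its start we release groups $j=0,\ldots,d-1$, each with $d$ items of vector $e_k/d$. One item of every group, chosen uniformly and independently, is urgent. Its delay is zero until time $kd+j+\frac12$, and then it grows at rate $2$. The other delays are zero until time $(d+1)d$, and then they grow at rate $1$. One bin per round for the urgent items and $d$ bins at the end give $OPT\leq2d$.

Fix a round $k$, and let $x_j$ be the expected fraction of group $j$ that is packed by time $kd+j+\frac12$. The expected number of bins created in the round is at least $\sum_jx_j$. With probability $1-x_j$ the urgent item of group $j$ is still unpacked at that time, and then the algorithm pays at least $1$ in the next half unit of time. Thus, the expected cost of the round is at least $\max\{\sum_jx_j,\,d-\sum_jx_j\}\geq\frac d2$.
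\end{proof}

\section{Lower bounds for known delays}
We describe the items by their conflicts. There are $n$ {\it slots} and a finite set of {\it labels}. Every item occupies one slot and carries one label, and for each of the other slots it may {\it demand} one label. A set of items is {\it consistent} if its items occupy distinct slots, and whenever one of them demands a label for the slot of another one, the latter carries that label. Encoding conflicts by very small coordinates is a standard idea \cite{CK,ACKS}. We need a version whose dimension does not depend on the number of labels.

\begin{claim}\label{encode}
Every item can be given a vector in $[0,1]^{2n}$, depending only on its slot, label and demands, such that a set is feasible if and only if it is consistent.
\end{claim}
\begin{proof}
Number the labels $1,\ldots,\Lambda$, and let $\alpha=\frac1{3n}$. Every slot has two coordinates. An item that occupies the slot with label $x$ has the values $(1-n\alpha^x,\,1-n\alpha^{\Lambda+1-x})$ there. An item that demands label $y$ for the slot has $(\alpha^y,\,\alpha^{\Lambda+1-y})$, and other items have $(0,0)$.

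Two items occupying one slot do not fit together, as their values are at least $\frac23$. If $y<x$ then $\alpha^y>n\alpha^x$, so the first coordinate overflows, and if $y>x$ the second one does. Conversely, a consistent set has at most $n$ items. For an occupied slot, its first coordinate is at most $1-n\alpha^x+(n-1)\alpha^x<1$, and similarly for the second. For any other slot both coordinates are at most $n\alpha<1$.
\end{proof}

Let $H\geq2$ be an integer, let $M=H^H$, and let $T_\ell=H^{-2(H-\ell)}$ for $0\leq\ell\leq H$. For $1\leq\ell\leq H$, fix a positive integer $g_\ell$ and a rate $w_\ell$ such that
$$g_\ell\, w_\ell\, T_\ell=1\ .$$
The labels are the elements of $\mathbb Z_H$ and a label $\bot$ that no item carries. The slots are the triples $(\ell,j,p)$, where $1\leq\ell\leq H$ is the {\it level}, $j\in\mathbb Z_H$ is the {\it column}, and $1\leq p\leq g_\ell$.

Consider a complete binary tree with its root at level $H$ and its leaves at level $0$. A node of level $\ell$ has a {\it period}, which is a time interval $[\tau,\tau+T_\ell)$, where $\tau=0$ for the root. The periods of its first and second children are $[\tau,\tau+T_{\ell-1})$ and $[\tau+T_{\ell-1},\tau+2T_{\ell-1})$. The nodes whose periods contain a given time form a path. Every internal node $u$ has a {\it secret} $\sigma_u\in\mathbb Z_H$, chosen uniformly and independently.

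An internal node $u$ of level $\ell$ releases its items at the start of its period. For every slot of level $\ell$ and every {\it index} $x=(x_1,\ldots,x_H)\in\mathbb Z_H^H$, it releases $2^{\ell-1}$ items of rate $w_\ell$ that occupy this slot and carry the label $x_\ell$. Their demands are as follows.
\begin{itemize}
\item[(a)] They demand $x_\ell$ for every other slot of level $\ell$.
\item[(b)] If $u$ is in the first subtree of a node of level $h>\ell$, they demand $x_h+j$ for every slot $(h,j,p)$.
\item[(c)] If $u$ is in the second subtree of a node $z$ of level $h>\ell$, they demand $\bot$ for every slot $(h,\sigma_z,p)$.
\end{itemize}
The items of $u$ in column $\sigma_u$ are called {\it special}. The input released before the period of the second child of $u$ does not depend on $\sigma_u$.

\begin{claim}\label{lbopt}
For every choice of the secrets, $OPT\leq2^{H+1}M$.
\end{claim}
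\begin{proof}
At the start of the period of every leaf, create one bin for every $x\in\mathbb Z_H^H$. This bin receives items of every proper ancestor $u$ of the leaf. Let $\ell$ be the level of $u$. If the leaf is in the first subtree of $u$, the bin receives one item of $u$ for every slot $(\ell,\sigma_u,p)$, whose index is obtained from $x$ by adding $\sigma_u$ to $x_\ell$. Otherwise, it receives one item of $u$ with index $x$ for every slot $(\ell,j,p)$ with $j\neq\sigma_u$.

Items of one level in the bin have the same label, so the demands (a) are met. The index of an item of level $\ell$ agrees with $x$ in every position $h>\ell$, so the demands (b) are met. The slots appearing in (c) are unoccupied. Each subtree of $u$ has $2^{\ell-1}$ leaves, so exactly the released items are packed, and $2^HM$ bins are used.

A node of level $\ell$ releases $2^{\ell-1}MHg_\ell$ items, each of which waits at most $2T_{\ell-1}=2T_\ell/H^2$. Their total delay is at most $2^\ell M/H$. Summing over the $2^{H-\ell}$ nodes of each of the $H$ levels gives at most $2^HM$.
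\end{proof}

\begin{claim}\label{lbalg}
The expected cost of every online algorithm is at least $H2^{H-1}M/3$.
\end{claim}
\begin{proof}
Give every item of level $\ell$ the value $1/g_\ell$. The special items have a total value of $H2^{H-1}M$. An item of node $u$ is {\it early} if it is packed during the period of the first child of $u$, {\it timely} if it is packed during the rest of the period of $u$, and {\it late} otherwise.

A late item of level $\ell$ has a delay of at least $w_\ell T_\ell$, which is its value.

Suppose that a bin has timely special items of two nodes. Both periods contain the creation time of the bin, so one node $u$ is a descendant of the other node $z$. This time is not in the period of the first child of $z$, so $u$ is in the second subtree of $z$, contradicting (c). Hence the timely special items of a bin come from one column of one node, and their value is at most $1$.

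Next, consider all early items of a bin, and let $u$ be the lowest of their nodes. The items of $u$ in the bin have a value of at most $H$. Fix one of them, with index $x$. Let $z$ be another node with early items in the bin, and let $h$ be its level. Then $u$ is in the first subtree of $z$. By (b), an item of $z$ in column $j$ of this bin has the label $x_h+j$, and by (a) all these labels are equal. Thus the items of $z$ come from one column, and their value is at most $1$. In total, the early items of a bin have a value of at most $2H$. The event that a given item of a node is early is independent of the secret of that node. Therefore, the expected value of the early special items is $\frac1H$ times the expected value of all early items, and it is at most twice the expected number of bins.

Adding the three bounds, $H2^{H-1}M$ is at most the expected delay plus three times the expected number of bins.
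\end{proof}

\begin{theorem}\label{lower}
Every randomized algorithm for vector bin packing with linear delays has a competitive ratio of $\Omega(\sqrt d)$. For unit rates, every randomized algorithm has a competitive ratio of $\Omega(\log d/\log\log d)$.
\end{theorem}
\begin{proof}
By the three claims, the ratio is at least $\frac H{12}$ whenever $d\geq2H\sum_\ell g_\ell$, where unused coordinates are zero. With $g_\ell=1$ and $w_\ell=1/T_\ell$, it suffices that $d\geq2H^2$. With $w_\ell=1$ and $g_\ell=1/T_\ell$, it suffices that $d\geq2H^{2H}$.
\end{proof}

\section{Upper bounds for known delays}
Fix positive integers $q$ and $a$ such that
\begin{equation}\label{qa}
(a/3)^q\geq3d^2\ .
\end{equation}
An item is {\it small} if its size is at most $\frac1q$, and otherwise it is {\it large}. We first present the scheduler for small items, and then we complete it in two ways.

\subsection{A scheduler for small items}
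We start with an offline fact, proved by the method of conditional expectations (see \cite{Rag}).

\begin{claim}\label{pack}
A set $X$ of small items can be packed in polynomial time into at most $2a\|v(X)\|+2$ bins.
\end{claim}
\begin{proof}
Distribute the items uniformly and independently among $m=\lfloor a\|v(X)\|\rfloor+1$ groups. For a group $G$ and a coordinate $k$, let $\phi_k(G)=\prod_{i\in G}(1+(a-1)qv_{i,k})$. Its expectation is at most $\exp((a-1)qv_k(X)/m)\leq3^q$. By conditional expectations we find a distribution with $\sum_{G,k}\phi_k(G)\leq md3^q$. Since $qv_{i,k}\in[0,1]$, convexity gives $\phi_k(G)\geq a^{qv_k(G)}$.

A group of load at most $1$ becomes a bin. A group $G$ of load $y>1$ is packed by Next-Fit into at most $3dy\leq3d\,a^{q(y-1)}\leq3d\,a^{-q}\sum_k\phi_k(G)$ bins. By (\ref{qa}), the total is at most $m+3d^2(3/a)^qm\leq2m$.
\end{proof}

\noindent{\bf Steps.} An item is {\it live} from its release until the scheduler {\it retires} it. An item is packed no later than it is retired, but as long as it is live, the scheduler computes its delay as if it were still waiting. Part of this delay is {\it counted}. In Section \ref{general} we count the delay of item $i$ in excess of $s_i$, and in Section \ref{linear} we count all of it. Let $\tau_0=0$, and let $\tau_{t+1}$ be the first time at which the live items have accumulated a counted delay of $1$ since $\tau_t$. {\it Step} $t$ is the interval $[\tau_t,\tau_{t+1})$. Let $N$ be the number of steps that end.

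\medskip
\noindent{\bf Blocks.} For integers $j\geq1$ and $m\geq2$, the set of steps $J=\{m2^j,\ldots,(m+1)2^j-1\}$ is a {\it block}. Its first and second halves are $J^-$ and $J^+$. It is {\it a block of} every item released during the steps $(m-2)2^j,\ldots,(m-1)2^j-1$. Those of these items that are live when $J$ starts are the {\it candidates} of $J$. For two blocks, we write
$$J\prec A\quad\mbox{if}\quad J\subseteq A^-\ \mbox{ and }\ |J|\leq|A|/8\ .$$

When $J$ starts, the scheduler selects a set $X_J$ of its candidates, called its {\it batch}, with $\|v(X_J)\|\leq|J|/2$. The selection rule is specified later. Let $b_J=v(X_J)/|J^+|\in[0,1]^d$. When $J^+$ starts, the block is {\it accepted} or {\it rejected}. Define
$$\pi_k(J)=\prod_{A\text{ accepted},\ J\subseteq A^+}\Big(1+\frac{b_{A,k}}{24}\Big)\ ,\qquad r_{J,k}=\frac{v_k(X_J)\,\pi_k(J)}{\sum_{k'}v_{k'}(X_J)\,\pi_{k'}(J)}\ ,$$
where $r_J=0$ if $v(X_J)=0$. The vector $r_J$ is determined when $J$ starts, and $r_J\cdot v(X)\leq\|v(X)\|$ for every set $X$. Let $Z_J$ be the union of the batches of the accepted blocks $J'\prec J$.

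\medskip
\noindent{\bf Actions.} At time $\tau_t$, the scheduler acts in the following order.
\begin{enumerate}
\item If $t>0$, it packs the set $Y_{t-1}$ of items assigned to step $t-1$, using Claim \ref{pack}.
\item It retires the batches of the accepted blocks whose last step is $t-1$.
\item If $t$ is the first step of $J^+$ for a block $J$, it accepts $J$ if and only if
\begin{equation}\label{test}
r_J\cdot v(Z_J)\leq|J|\ .
\end{equation}
If $J$ is accepted, every item of $X_J$ is assigned to a step of $J^+$.
\item It selects the batches of the blocks whose first step is $t$, longest block first.
\end{enumerate}
For the assignment, it keeps a number $\psi_k(u)$, initially $1$, for every step $u$ and coordinate $k$. The items of $X_J$ are assigned one by one. Assigning $i$ to a step $u^*$ divides $\psi_k(u)$ by $1+v_{i,k}/|J^+|$ for all $u\in J^+$, and multiplies $\psi_k(u^*)$ by $1+v_{i,k}$, for all $k$. If $u^*$ is uniform in $J^+$, the expectation of every $\psi_k(u)$ is unchanged. The scheduler picks a step $u^*$ for which $\sum_{u\in J^+}\sum_k\psi_k(u)$ does not increase.

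\begin{claim}\label{disjoint}
The blocks of an item are pairwise disjoint. Consequently, the items of $X_J$ are live throughout $J$, blocks with a common step have disjoint batches, and an item is in the batch of at most one accepted block.
\end{claim}
\begin{proof}
For an item released in step $u$, its block of length $2^j$ ends just before step $(\lfloor u/2^j\rfloor+3)2^j$. Its next block starts with step $(2\lfloor u/2^{j+1}\rfloor+4)2^j$, which is not earlier. An item is retired exactly at the end of an accepted block that has it in its batch.
\end{proof}

The next lemma holds for every selection rule.

\begin{lemma}\label{load}
If $N$ is finite, then the scheduler packs all items, their counted delay is at most $N$, and it uses at most $53aN\log_2(2d)$ bins.
\end{lemma}
\begin{proof}
Delays are unbounded, so every step with a live item ends. Hence all items are retired by time $\tau_N$, which gives the first two assertions. We ignore blocks with empty batches. By Claim \ref{disjoint}, all other blocks are contained in $\{0,\ldots,N-1\}$, and below $t$ ranges over this set. Let ${\cal A}(t)$ be the set of accepted blocks $A$ with $t\in A^+$, and let
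$$L(t)=\sum_{A\in{\cal A}(t)}b_A\ ,\qquad p_k(t)=\prod_{A\in{\cal A}(t)}\Big(1+\frac{b_{A,k}}{24}\Big)\ ,\qquad P=\sum_t\sum_kp_k(t)\ .$$
We have $\pi_k(J)\leq p_k(t)$ for $t\in J$. The blocks of ${\cal A}(t)$ are nested, and for each $A\in{\cal A}(t)$, the number $\pi_k(A)$ is the product of the factors of the longer ones. Therefore $p_k(t)-1=\frac1{24}\sum_{A\in{\cal A}(t)}b_{A,k}\pi_k(A)$, and
\begin{equation}\label{tele}
P=dN+\frac1{24}\sum_{J\text{ accepted}}\ \sum_kv_k(X_J)\,\pi_k(J)\ .
\end{equation}

Let ${\cal F}_k$ be the set of accepted blocks $J$ with $v_k(Z_J)\leq2|J|$. For an accepted block $J$, inequality (\ref{test}) shows that the sum of $r_{J,k}$ over the coordinates $k$ with $J\notin{\cal F}_k$ is at most $\frac12$. By the definition of $r_J$,
\begin{equation}\label{half}
\sum_kv_k(X_J)\,\pi_k(J)\leq2\sum_{k:\,J\in{\cal F}_k}v_k(X_J)\,\pi_k(J)\ .
\end{equation}

We claim that for every $k$ and every dyadic interval of steps $I$,
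\begin{equation}\label{carleson}
\sum_{J\in{\cal F}_k,\ J\subseteq I}v_k(X_J)\leq6|I|\ .
\end{equation}
We use induction on $|I|$. For $|I|=1$ the sum is empty. If $I\notin{\cal F}_k$, we add the bounds for the two halves. If $I\in{\cal F}_k$, then $I$ contributes at most $|I|/2$, and the blocks of lengths $|I|/2$ and $|I|/4$ in $I^-$ contribute at most $|I|/2$ together. The shorter blocks in $I^-$ contribute at most $v_k(Z_I)\leq2|I|$. The blocks in $I^+$ contribute at most $3|I|$ by induction. This proves (\ref{carleson}).

For $x>0$, consider the blocks $J\in{\cal F}_k$ with $\pi_k(J)>x$. The maximal ones are disjoint, and all their steps $t$ satisfy $p_k(t)>x$. Applying (\ref{carleson}) to them gives
$$\sum_{J\in{\cal F}_k,\ \pi_k(J)>x}v_k(X_J)\leq6\,|\{t:p_k(t)>x\}|\ .$$
Integrating over $x$, we get $\sum_{J\in{\cal F}_k}v_k(X_J)\pi_k(J)\leq6\sum_tp_k(t)$. With (\ref{tele}) and (\ref{half}) this yields $P\leq dN+\frac{12}{24}P$, that is, $P\leq2dN$. Since $\ln(1+\frac b{24})\geq\frac b{25}$ for $b\in[0,1]$, and the logarithm is concave,
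$$\sum_t\|L(t)\|\leq25\sum_t\ln\sum_kp_k(t)\leq25N\ln(2d)\ .$$

The final values of $\psi$ satisfy $\sum_t\sum_k\psi_k(t)\leq dN$. Since $2^x\leq1+x\leq e^x$ on $[0,1]$, they also satisfy $\psi_k(t)\geq2^{v_k(Y_t)}e^{-L_k(t)}$. Thus,
$$\ln2\cdot\sum_t\|v(Y_t)\|\leq\sum_t\|L(t)\|+\sum_t\ln\sum_k\psi_k(t)\leq26N\ln(2d)\ .$$
By Claim \ref{pack}, the number of bins is at most $52aN\log_2(2d)+2N\leq53aN\log_2(2d)$.
\end{proof}

It remains to find selection rules with $N=O(OPT)$. We prepare two tools. Fix a step $t$. The {\it last $h$ steps} are the steps $u\geq0$ with $t-h<u\leq t$. An item released in step $t$ or earlier is {\it new} if none of its blocks has ended by time $\tau_t$. Otherwise, its {\it last block} is the longest of its blocks that have ended by then. A block $\{m2^j,\ldots,(m+1)2^j-1\}$ is {\it recent} if $(m+1)2^j\leq t<(m+4)2^j$. There are at most three recent blocks of every length.

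\begin{claim}\label{recent}
The following properties hold.
\begin{enumerate}
\item New items were released in the last $6$ steps, and the last block of any other item is recent.
\item If $J$ is recent, its candidates and the items of $Z_J$ were released in the last $6|J|$ steps.
\item If $J$ is recent and $J\prec A$, then $t\in A$.
\item An item is a candidate of at most two recent blocks, and it belongs to $Z_J$ for at most three recent blocks $J$.
\end{enumerate}
\end{claim}
\begin{proof}
The first block of an item released in step $u$ ends before step $u+6$. If one of its blocks has parameters $j$ and $m$, the next one ends before step $(m+4)2^j$. This gives the first part. The items of the second part were released in step $(m-2)2^j>t-6\cdot2^j$ or later. In the third part, $A$ contains $J$ and at least $4|J|$ steps after it.

If an item released in step $u$ is a candidate of a recent block $J$, then $2|J|<t-u<6|J|$. This allows at most two lengths, and the item has one block of each length. For the last assertion, let $u$ be the first step of the unique accepted block that has the item in its batch. If the item is in $Z_J$ and $J$ is recent, then $u\in J^-$, and so $|J|/2<t-u<4|J|$. This allows at most three lengths, and $u$ is in at most one block of each length.
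\end{proof}

Given non-negative {\it charges} $c_0,c_1,\ldots$, step $t$ is {\it quiet} if for every $h\geq1$, the total charge of the last $h$ steps is at most $\frac h{24}$.

\begin{claim}\label{quiet}
At most $24\sum_uc_u$ steps are not quiet.
\end{claim}
\begin{proof}
In any finite prefix of the steps, take the last step that is not quiet, and an interval ending with it that violates the condition. Repeat this for the steps preceding the interval. We obtain disjoint intervals covering all steps of the prefix that are not quiet, and the length of each is below $24$ times its charge.
\end{proof}

In both applications, $c_u$ is at least the number of bins that $OPT$ creates in step $u$. Thus, if $t$ is quiet, $OPT$ creates no bin in the last $6$ steps, and {\it it does not pack any new item before step $t$ ends}.

\subsection{Arbitrary delay functions}\label{general}
The {\it due time} of item $i$ is the first time at which its delay equals $s_i$. From this time on the item is {\it due}, and only its further delay is counted. We order the items by due time, breaking ties by order of presentation.

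The selection rule is as follows. A candidate of $J$ is {\it eligible} if it precedes all items of $X_A$ for every block $A$ with $J\prec A$. The batch $X_J$ is the longest prefix of the eligible candidates whose load is at most $|J|/2$.

\begin{lemma}\label{stepsgeneral}
For this rule and every input of small items, $N\leq25\cdot OPT$.
\end{lemma}
\begin{proof}
Call an item tardy if $OPT$ packs it after its due time. Let $c_u$ be the number of bins that $OPT$ creates in step $u$, plus the total size of the tardy items released in step $u$. The delay of a tardy item is at least its size, so $\sum_uc_u\leq OPT$.

Consider a time $\tau$ in a quiet step $t$. An item that is due at time $\tau$ is tardy, or $OPT$ has packed it by time $\tau$. Therefore, for every recent block $J$,
\begin{equation}\label{due}
\mbox{the due items released in the last $6|J|$ steps have a load of at most $|J|/4$.}
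\end{equation}
We show that every item that is live and due at time $\tau$ is new. Otherwise, let $i$ be the live due item that was released first. It is not new, and we let $J$ be its last block. By Claim \ref{recent}, $J$ is recent. As $i$ is live, it is a candidate of $J$, and there are three cases.

If $i$ is not eligible, some item $i'\in X_A$ with $J\prec A$ precedes it, so $i'$ is due. Since $t\in A$, it is also live. Let $u$ be the first step of $A$. Then $i'$ was released before step $u-|A|$, while $i$ was released in step $u-2|J|\geq u-|A|/4$ or later. This contradicts the choice of $i$.

If $i$ is eligible and $i\notin X_J$, the eligible candidates up to and including $i$ have a load above $|J|/2$. All of them are due, contradicting (\ref{due}).

If $i\in X_J$, all items of $Z_J$ precede $i$, as they were eligible for blocks $J'\prec J$. They are due, so $r_J\cdot v(Z_J)\leq|J|/4$ by (\ref{due}). Then $J$ was accepted and $i$ was retired, again a contradiction.

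Hence all counted delay of a quiet step comes from new items, which wait in $OPT$ as well. At most $D$ quiet steps end, and Claim \ref{quiet} gives $N\leq24\cdot OPT+D$.
\end{proof}

Let $q=8$ and $a=\lceil3(3d^2)^{1/8}\rceil=O(d^{1/4})$, so that (\ref{qa}) holds. The algorithm applies the following rules, in this order if several apply at one time.
\begin{enumerate}
\item As long as some feasible set of released and unpacked items has a total size of at least $\sqrt d$, pack such a set into a bin.
\item If a large item is unpacked at its due time, pack it alone.
\item Simulate the scheduler on all small items, and create its bins, omitting the items already packed by the first rule.
\end{enumerate}
The simulation is not affected by the first rule.

\begin{theorem}\label{sqrt}
For known delays, this deterministic algorithm is $O(\sqrt d)$-competitive. Thus, the best competitive ratio is $\Theta(\sqrt d)$, both for deterministic and for randomized algorithms.
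\end{theorem}
\begin{proof}
The total size of the input is at most $dB$, so the first rule creates at most $\sqrt d\,B$ bins. Let $y_i$ be the delay of item $i$ in the algorithm, and let $\Delta=\sum_i\min\{y_i,s_i\}$. Items that the algorithm packs no later than $OPT$ contribute at most $D$ to $\Delta$. Consider a bin that $OPT$ creates at time $\tau$. Its items that the algorithm packs after time $\tau$ form a feasible set, and by the first rule their total size is below $\sqrt d$. Hence
$$\Delta\leq D+\sqrt d\,B\ .$$
An item packed by the second rule has $y_i=s_i>\frac18$, so this rule creates at most $8\Delta$ bins. Every large item has $y_i\leq s_i$, and for small items the delay in excess of $s_i$ is counted. The total delay is therefore at most $\Delta+N$. By Lemmas \ref{load} and \ref{stepsgeneral}, the cost is at most
$$\sqrt d\,B+9\Delta+N+53aN\log_2(2d)\leq\big(10\sqrt d+O(d^{1/4}\log(2d))\big)\cdot OPT\ .$$
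The lower bound is given by Theorem \ref{lower}.
\end{proof}

\subsection{Linear delays}\label{linear}
Now all delay is counted. Let $w(X)=\sum_{i\in X}w_i$, and let $\lambda_A=w(X_A)/|A|$ for a block $A$. A candidate $i$ of $J$ is {\it eligible} if
\begin{equation}\label{elig}
w_i\geq\lambda_A\,r_A\cdot v_i\quad\mbox{for every block $A$ with $J\prec A$.}
\end{equation}
In words, an item may use up part of the test (\ref{test}) of a longer block only if its rate is large enough in comparison with the batch of that block. Let $E_J$ be the set of eligible candidates. We find an optimal solution of the linear program
$$\min\sum_{i\in E_J}w_i(1-z_i)\quad\mbox{subject to}\quad\Big\|\sum_{i\in E_J}z_iv_i\Big\|\leq\frac{|J|}4\ ,\quad0\leq z_i\leq1\ ,$$
and we let $X_J=\{i\in E_J:z_i\geq\frac12\}$. The load of $X_J$ is at most $|J|/2$, and $w(E_J\setminus X_J)$ is at most twice the optimal value of the program.

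\begin{lemma}\label{stepslinear}
For this rule and every input of small items with linear delays, $N\leq24\cdot OPT$.
\end{lemma}
\begin{proof}
Let $c_u$ be the number of bins that $OPT$ creates in step $u$. Consider a time $\tau$ in a quiet step $t$. Let $S$ be the set of items that $OPT$ has packed by time $\tau$, let $U$ be the set of other items released by then, and let $W$ be the total rate of the live items. We will show that $W\leq12w(U)$.

As $t$ is quiet, for every recent block $J$,
\begin{equation}\label{served}
\mbox{the items of $S$ released in the last $6|J|$ steps have a load of at most $|J|/4$.}
\end{equation}
A live item is new, or it is a candidate of its last block $J$, which is recent. In the second case it is not eligible for $J$, or it is in $E_J\setminus X_J$, or it is in $X_J$ and $J$ was rejected. We bound the total rate of each kind.

\smallskip
\noindent{\bf 1. New items and items that are not eligible.} Those in $U$, which include all new items, contribute at most $w(U)$. By (\ref{elig}) and (\ref{served}), the candidates of a recent block $J$ that are in $S$ and are not eligible have a total rate of at most $\sum_{A:\,J\prec A}\lambda_A|J|/4$. Every block $A$ in this sum contains $t$. For a fixed $A$, the recent blocks $J\prec A$ have a total length of at most $3(\frac18+\frac1{16}+\cdots)|A|=\frac34|A|$. Summing over $J$, we get at most
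$$\frac3{16}\sum_{A:\,t\in A}w(X_A)\leq\frac3{16}W\ ,$$
since these batches are disjoint and live, by Claim \ref{disjoint}.

\smallskip
\noindent{\bf 2. Eligible items that were not selected.} By (\ref{served}), the indicator vector of $E_J\cap S$ is feasible for the linear program of a recent block $J$. Hence $w(E_J\setminus X_J)\leq2w(E_J\cap U)$. An item is a candidate of at most two recent blocks, so the total is at most $4w(U)$.

\smallskip
\noindent{\bf 3. Items of rejected blocks.} If a recent block $J$ was rejected, then $r_J\cdot v(Z_J)>|J|$. By (\ref{served}), $r_J\cdot v(Z_J\cap U)\geq\frac34|J|$. Every item of $Z_J$ was eligible for a block $J'\prec J$, so (\ref{elig}) gives
$$w(Z_J\cap U)\geq\lambda_J\,r_J\cdot v(Z_J\cap U)\geq\frac34w(X_J)\ .$$
An item belongs to $Z_J$ for at most three recent blocks, so the total is at most $4w(U)$.

\smallskip
Altogether $W\leq9w(U)+\frac3{16}W$, and thus $W\leq12w(U)$. At time $\tau$, the counted delay grows at rate $W$, and the delay of $OPT$ grows at rate $w(U)$. So $OPT$ pays a delay of at least $\frac1{12}$ in every quiet step that ends. By Claim \ref{quiet}, $N\leq24B+12D$.
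\end{proof}

Large items are packed separately, by a greedy rule: whenever a feasible set of unpacked large items reaches a total delay of $1$, one such set is packed into a bin. Its analysis follows that of the greedy algorithm for set cover \cite{Chv}.

\begin{claim}\label{greedy}
For inputs of large items with rates in $[1,\mu]$, the greedy rule has a cost of at most $2(1+\ln(qd\mu))\cdot OPT$.
\end{claim}
\begin{proof}
The cost is twice the total delay, and no feasible set of unpacked items ever has a total delay above $1$. Consider a bin that $OPT$ creates at time $\tau$. It has fewer than $qd$ items. Number those that the greedy rule packs after time $\tau$ such that their packing times are $\tau+x_1\geq\tau+x_2\geq\cdots$. Items $1,\ldots,j$ are all waiting between times $\tau$ and $\tau+x_j$, so $(w_1+\cdots+w_j)x_j\leq1$. The delay of the items of this bin exceeds their delay in $OPT$ by at most
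$$\sum_jw_jx_j\leq\sum_j\frac{w_j}{w_1+\cdots+w_j}\leq1+\ln(qd\mu)\ .$$
Thus, the total delay is at most $D+(1+\ln(qd\mu))B$.
\end{proof}

\begin{theorem}\label{log}
For linear delays with rates in $[1,\mu]$, there is a deterministic $O(\log(2d\mu))$-competitive algorithm, which runs in polynomial time on rational inputs for every fixed $d$. In particular, its competitive ratio for unit rates is $O(\log d)$.
\end{theorem}
\begin{proof}
Let $a=6$ and $q=\lceil\log_2(3d^2)\rceil$, so that (\ref{qa}) holds. Apply the scheduler to the small items and the greedy rule to the large items. The ratio follows from Lemmas \ref{load} and \ref{stepslinear} and Claim \ref{greedy}. For $n$ items we have $OPT\leq n$, so the scheduler handles $O(n)$ steps and blocks, each in polynomial time. The greedy rule can enumerate all sets of fewer than $qd$ items.
\end{proof}

Sandeep \cite[Theorem 1.1]{Sandeep} proved that there are constants $c>0$ and $d_0$ such that for every fixed $d\geq d_0$, vector bin packing has no polynomial time algorithm with asymptotic approximation ratio $c\log d$, unless P=NP. If all items are released at time zero, $OPT$ is the optimal number of bins, and an $R$-competitive algorithm uses at most $R\cdot OPT$ bins. Together with Theorem \ref{log}, this gives our last result.

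\begin{theorem}
Assume that P$\neq$NP. For unit rates and all sufficiently large fixed $d$, the best competitive ratio of a deterministic polynomial time algorithm is $\Theta(\log d)$.
\end{theorem}

\end{document}
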